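\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Dmin}{\Delta_{\min}}

\title{A short proof of strong freezing in binary perceptron models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary perceptron is strongly frozen if almost all of its solutions are
isolated up to a linear Hamming distance. Gong and Li \cite{GL26} recently
proved this at every positive constraint density, for i.i.d.\ disorder of mean
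zero and unit variance and for every $\{0,1\}$-valued activation function with
a jump. In their theorem, both the fraction of exceptional solutions and the
failure probability are at most $e^{-c\sqrt n}$. We give a shorter and more
elementary proof of the same theorem. In place of Poissonization and the FKG
inequality, we append a fixed number of constraints and count the positions
they could occupy. In place of the lattice and nonlattice local limit theorems,
we use one covariance computation, which applies to all these disorder laws at
once and needs only the central limit theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

Draw $m$ random half-spaces in $\mathbb R^n$ and keep the vertices of
$\{-1,+1\}^n$ that belong to all of them. The surviving vertices are the
solutions of the binary perceptron, a model for a neuron with $\pm1$ weights
that memorizes random data \cite{GD88,KM89}. Physicists predicted that when $m$
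is proportional to $n$, with however small a ratio, a typical solution is far
from all the others. Gong and Li \cite{GL26} recently confirmed this for a wide
class of models. Here we give a simpler proof of their theorem, with the same
hypotheses and the same conclusion.

\subsection{Perceptron models}

The parameters of the model are a constraint density $\alpha>0$, a Borel set
$K\subseteq\mathbb R$ and a probability law $\nu$ on $\mathbb R$ with
\begin{equation}\label{eq:moments}
 \int x\,\nu(dx)=0,\qquad \int x^2\,\nu(dx)=1.
\end{equation}
Put $\Sigma_n=\{-1,+1\}^n$ and $m=\lfloor\alpha n\rfloor$. Let $G$ be an
$m\times n$ matrix with rows $g_1,\dots,g_m$ and independent entries of law
$\nu$. The constraint imposed by row $a$, the solution set and the partition
function are
\begin{equation}\label{eq:model}
 C_a=\bigl\{\sigma\in\Sigma_n:\ip{g_a}{\sigma}/\sqrt n\in K\bigr\},\qquad
 S(G)=\bigcap_{a=1}^mC_a,\qquad Z(G)=|S(G)|.
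\end{equation}
As in \cite{GL26}, we require the activation function $\ind_K$ to have a jump:
for some $\kappa\in\mathbb R$ and $\eta>0$,
\begin{equation}\label{eq:boundary}
 \ind_K\text{ equals $1$ on one of the intervals }(\kappa-\eta,\kappa),\
 (\kappa,\kappa+\eta)\text{ and $0$ on the other.}
\end{equation}
The main examples are the asymmetric binary perceptron (ABP), where
$K=[\kappa,\infty)$, and the symmetric binary perceptron (SBP) of
\cite{APZ19}, where $K=[-\kappa,\kappa]$ with $\kappa>0$.

\subsection{Strong freezing}

The frozen picture of the solution space originates with Krauth and M\'ezard
\cite{KM89}. Its strong form, in which a typical solution is alone in a Hamming
ball of linear radius, was put forward by Huang, Wong and Kabashima
\cite{HWK13} and Huang and Kabashima \cite{HK14}. The first rigorous results,
due to Perkins and Xu \cite{PX24} and to Abbe, Li and Sly \cite{ALS21}, concern
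the SBP. They compare the model with a planted one, and for this they need to
control the fluctuations of $Z(G)$. Gong and Li \cite{GL26} found that such
control is unnecessary, which allowed them to treat the ABP and every other
model satisfying \eqref{eq:moments} and \eqref{eq:boundary}.

Write $d_H$ for the Hamming distance. For an integer $r\ge1$, define
\[
 R_r(G)=\frac{\bigl|\{\sigma\in S(G):\ 1\le d_H(\sigma,\tau)\le r
 \text{ for some }\tau\in S(G)\}\bigr|}{Z(G)}.
\]
Here and below, $0/0$ is read as $0$. The result we prove is
\cite[Theorem~1.1]{GL26}.

\begin{theorem}[Gong and Li]\label{thm:main}
Let $\alpha>0$, let $\nu$ satisfy \eqref{eq:moments} and let $K$ satisfy
\eqref{eq:boundary}. There are constants $\delta\in(0,1/4]$, $c>0$ and
$n_0\in\mathbb N$, determined by $\alpha$, $\nu$ and $K$, such that whenever
$n\ge n_0$,
\[
 \EE R_{\lfloor\delta n\rfloor}(G)\le e^{-2c\sqrt n}
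 \qquad\text{and}\qquad
 \PP\bigl(R_{\lfloor\delta n\rfloor}(G)>e^{-c\sqrt n}\bigr)\le e^{-c\sqrt n}.
\]
\end{theorem}

\subsection{Outline of the proof}

Suppose that $\sigma$ and $\tau$ are both solutions, and let $p$ be the
probability that a new constraint keeps $\sigma$ and rejects $\tau$. Append $j$
new constraints. With probability $p^j$ they all keep $\sigma$ and reject
$\tau$, and then the mass of $\sigma$ under the uniform measure on solutions
can only go up. In the enlarged system, $\tau$ violates exactly the last $j$
constraints. By exchangeability, every other set of $j$ violated constraints
contributes equally to the expected mass of $\sigma$. This gains a factor
$\binom{m+j}{j}p^j$, which is at least $e^j$ when $j\le mp/3$. Since the masses
add up to at most one, we need no estimate of $Z(G)$. The details are in
Section~\ref{sec:exchange}.

We are left to bound from below the probability $\Delta(\sigma,\tau)$ that a
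constraint contains exactly one of two configurations at distance $k$. For a
half-space, we test the difference of the two membership indicators against a
sum of $k$ bounded, centered, independent variables, one for each coordinate
where $\sigma$ and $\tau$ differ. By symmetry and the central limit theorem,
each coordinate contributes at least a constant times $n^{-1/2}$ to the
covariance. H\"older's inequality then gives, for small $k/n$,
\begin{equation}\label{eq:outline}
 \Delta(\sigma,\tau)\ge\beta\bigl(n^{-1/2}+(k/n)^{2/3}\bigr).
\end{equation}
This extends to $K$, which looks like a half-line near its jump. The second
term in \eqref{eq:outline} pays for the $\binom nk$ choices of $\tau$, and the
first gives the rate $e^{-c\sqrt n}$. This is carried out in
Section~\ref{sec:proof}.

\subsection{Discussion and related work}

\paragraph{Comparison with the proof of Gong and Li.}
The proof in \cite{GL26} is the only earlier proof of Theorem~\ref{thm:main}
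that we know, and we keep its framework. We take from it the union bound over
pairs, the quantities $q_{\sigma,\tau}$, $w_\sigma$ and $\Delta(\sigma,\tau)$,
the use of the monotonicity of the partition function, the passage to a large
set of coordinates of equal sign, and the comparison of $K$ with a half-line.
Everything we need from that framework is proved below.

The two main steps are replaced. To compare $q_{\sigma,\tau}$ with $w_\sigma$,
Gong and Li make the number of constraints Poisson, sort the constraints by the
subset of $\Sigma_n$ they define, apply the FKG inequality under a conditional
law, and return to $m$ constraints. Here the counting inequality
\eqref{eq:key} does this work. To bound $\Delta(\sigma,\tau)$, they combine two
local limit theorems with a uniform estimate for signed sums, distinguishing
lattice from nonlattice laws and small from large $k$. Our argument needs
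neither distinction and no local limit theorem. Their bound
$\Delta(\sigma,\tau)\ge\beta\sqrt{k/n}$ is sharper than \eqref{eq:outline} when
$1\ll k\ll n$, but the theorem does not require this precision.

\paragraph{Sources of the techniques.}
Drawing additional samples and then permuting them among the original ones is
the double sampling method of Vapnik and Chervonenkis \cite{VC71}, which is
also behind the $\varepsilon$-net theorem of Haussler and Welzl \cite{HW87}.
Our observation is that this method is compatible with the random weight
$1/Z(G)$. Lemma~\ref{lem:coordinate} is an analogue, for general disorder, of
the classical evaluation of the degree-one Fourier coefficients of the majority
function. Bounding the probability of an event from below through its
correlation with a linear form is the idea of the level-one inequality. See
\cite{Tal96} and \cite[Chapter~5]{OD14}.

\paragraph{Other work on isolated solutions.}
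Altschuler, Ascoli and Perkins \cite{AAP26} prove strong freezing for a model
of random integer programs under a second moment condition. Limits on finding
isolated perceptron solutions are known for stable algorithms \cite{GHLS26} and
for online algorithms \cite{LS26}. The latter work also uses exchangeability,
applied to the columns of $G$. We refer to \cite[Section~1.4]{GL26} for a
broader survey.

\section{Extra constraints and exchangeability}\label{sec:exchange}

Extend the constraints in \eqref{eq:model} to an infinite i.i.d.\ sequence
$C_1,C_2,\dots$, and let $S_M=C_1\cap\dots\cap C_M$, so that $S(G)=S_m$. For
$\sigma,\tau\in\Sigma_n$ and $1\le k\le n$, set
\[
 p_{\sigma,\tau}=\PP(\sigma\in C_1,\ \tau\notin C_1),\qquad
 \Delta(\sigma,\tau)=p_{\sigma,\tau}+p_{\tau,\sigma},\qquad
 \Dmin(k)=\min_{d_H(\sigma,\tau)=k}\Delta(\sigma,\tau).
\]
The following bound uses only that the $C_a$ are i.i.d.\ random subsets of
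$\Sigma_n$.

\begin{proposition}\label{prop:exchange}
For all integers $m\ge1$ and $1\le r\le n$,
\[
 \EE R_r(G)\le6\sum_{k=1}^r\binom nk e^{-m\Dmin(k)/6}.
\]
\end{proposition}

\begin{proof}
Fix $1\le k\le r$, put $j=\lfloor m\Dmin(k)/6\rfloor$, and define
\[
 q_{\sigma,\tau}=\EE\,\frac{\ind\{\sigma,\tau\in S_m\}}{|S_m|},\qquad
 w_\sigma=\EE\,\frac{\ind\{\sigma\in S_{m+j}\}}{|S_{m+j}|}.
\]
Then $\sum_\sigma w_\sigma=\PP(S_{m+j}\ne\varnothing)\le1$. We claim that for
all $\sigma\ne\tau$, with the convention $0^0=1$,
\begin{equation}\label{eq:key}
 w_\sigma\ge\binom{m+j}{j}\,p_{\sigma,\tau}^{\,j}\,q_{\sigma,\tau}.
\end{equation}

Let $B=\{a\le m+j:\tau\notin C_a\}$. As $I$ ranges over the $j$-element subsets
of $\{1,\dots,m+j\}$, the events $\{B=I\}$ are disjoint, so
\[
 w_\sigma\ge\sum_{I}\EE\,\frac{\ind\{\sigma\in S_{m+j},\ B=I\}}{|S_{m+j}|}.
\]
Permuting $C_1,\dots,C_{m+j}$ changes neither their joint law nor $S_{m+j}$,
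so all $\binom{m+j}{j}$ terms are equal. Since $|S_{m+j}|\le|S_m|$, the term
with $I=\{m+1,\dots,m+j\}$ is at least
\[
 \EE\biggl[\frac{\ind\{\sigma,\tau\in S_m\}}{|S_m|}
 \prod_{a=m+1}^{m+j}\ind\{\sigma\in C_a,\ \tau\notin C_a\}\biggr]
 =q_{\sigma,\tau}\,p_{\sigma,\tau}^{\,j},
\]
by independence. This proves \eqref{eq:key}.

Now let $d_H(\sigma,\tau)=k$ and $p=\max\{p_{\sigma,\tau},p_{\tau,\sigma}\}$.
Then $mp\ge m\Dmin(k)/2\ge3j$, and hence
$\binom{m+j}{j}p^j\ge(mp)^j/j!\ge3^j\ge e^j$. As
$q_{\sigma,\tau}=q_{\tau,\sigma}$, we may apply \eqref{eq:key} to whichever of
$(\sigma,\tau)$ and $(\tau,\sigma)$ attains $p$. In either case
$q_{\sigma,\tau}\le e^{-j}(w_\sigma+w_\tau)$. Summing over ordered pairs gives
\begin{equation}\label{eq:shell}
 \sum_{(\sigma,\tau):\,d_H(\sigma,\tau)=k}q_{\sigma,\tau}
 \le2\binom nk e^{-j}\le6\binom nk e^{-m\Dmin(k)/6}.
\end{equation}
The numerator of $R_r(G)$ is at most the number of ordered pairs of solutions
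at distance between $1$ and $r$. Summing \eqref{eq:shell} over $k$ therefore
proves the proposition.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

From now on we work with a single row $g=(X_1,\dots,X_n)$, whose entries are
independent with law $\nu$ satisfying \eqref{eq:moments}. For a Borel set $F$,
let $\Delta_F(\sigma,\tau)$ be the probability that exactly one of
$\ip g\sigma/\sqrt n$ and $\ip g\tau/\sqrt n$ belongs to $F$. Thus
$\Delta=\Delta_K$.

We will use the central limit theorem in Lindeberg's form
\cite[Proposition~2.27]{vdV98}. Suppose that, for each $n$, the vectors
$V_{n,1},\dots,V_{n,n}\in\mathbb R^2$ are independent and centered, that the
covariance matrix of their sum converges to $\Gamma$, and that
$\sum_\ell\EE[\norm{V_{n,\ell}}^2\ind\{\norm{V_{n,\ell}}>\varepsilon\}]\to0$
for every $\varepsilon>0$. Then $\sum_\ell V_{n,\ell}$ converges in law to
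$\mathcal N(0,\Gamma)$.

\subsection{A covariance bound for half-lines}

Fix $\kappa\in\mathbb R$ and let $F$ be either $[\kappa,\infty)$ or
$(\kappa,\infty)$. Define
\[
 f_\sigma=\ind_F\bigl(\ip g\sigma/\sqrt n\bigr),\qquad
 \xi_i=\ind\{X_i>0\}-\PP(X_i>0),\qquad
 u_i(\sigma)=\EE[\sigma_i\xi_if_\sigma].
\]
The $\xi_i$ are independent and centered, with $|\xi_i|\le1$. By
\eqref{eq:moments}, the number $\rho=\EE[X_1\xi_1]=\EE|X_1|/2$ is positive. Put
$\gamma=\rho\varphi(\kappa)/2$, where $\varphi$ is the standard Gaussian
density.

\begin{lemma}\label{lem:coordinate}
We always have $u_i(\sigma)\ge0$. Moreover, there is $n_1=n_1(\nu,F)$ such that
$u_i(\sigma)\ge\gamma/\sqrt n$ whenever $n\ge n_1$ and at least $n/4$
coordinates of $\sigma$ are equal to $\sigma_i$.
\end{lemma}

\begin{proof}
Let $f'_\sigma$ be obtained from $f_\sigma$ by replacing $X_i$ with $0$. It is
independent of $\xi_i$, so
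$u_i(\sigma)=\EE[\xi_i\cdot\sigma_i(f_\sigma-f'_\sigma)]$. Since $\ind_F$ is
nondecreasing, the two factors are both nonnegative when $X_i>0$ and both
nonpositive otherwise. Hence $u_i(\sigma)\ge0$.

For each $n$, choose $(\sigma,i)$ minimizing $u_i(\sigma)$ among the pairs
allowed in the second assertion. It suffices to show that
$\sqrt n\,u_i(\sigma)\to2\gamma$ along this sequence. Take a set $J$ of exactly
$\lceil n/4\rceil$ indices $\ell$ with $\sigma_\ell=\sigma_i$. For $\ell\in J$,
swapping $X_i$ and $X_\ell$ leaves $f_\sigma$ unchanged, so
$u_\ell(\sigma)=u_i(\sigma)$. Averaging over $J$ gives
\[
 \sqrt n\,u_i(\sigma)=\EE[W_n\ind_F(Y_n)],\qquad\text{where}\quad
 Y_n=\frac1{\sqrt n}\sum_{\ell=1}^n\sigma_\ell X_\ell,\quad
 W_n=\frac{\sqrt n}{|J|}\sum_{\ell\in J}\sigma_\ell\xi_\ell.
\]
We have $\EE Y_n^2=1$, $\EE[Y_nW_n]=\rho$ and $\EE W_n^2\to4\EE\xi_1^2$. The
vector $(Y_n,W_n)$ is a sum of $n$ independent centered vectors, the $\ell$th
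of which has norm at most $(|X_\ell|+4)/\sqrt n$. Its Lindeberg sum is thus at
most $\EE[(|X_1|+4)^2\ind\{|X_1|+4>\varepsilon\sqrt n\}]$, which tends to $0$.
Hence $(Y_n,W_n)$ converges in law to a centered Gaussian vector $(Y,W)$ with
$\EE Y^2=1$ and $\EE[W\mid Y]=\rho Y$.

Since $\PP(Y=\kappa)=0$, the variables $W_n\ind_F(Y_n)$ converge in law to
$W\ind_F(Y)$. They are bounded in $L^2$, so their means converge as well:
\[
 \sqrt n\,u_i(\sigma)\longrightarrow\EE[W\ind_F(Y)]
 =\rho\int_\kappa^\infty y\,\varphi(y)\,dy=\rho\varphi(\kappa)=2\gamma.
 \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:halfline}
There is $\beta=\beta(\nu,\kappa)>0$ such that, if $n\ge n_1$ and
$k=d_H(\sigma,\tau)\in[1,n/2]$, then
\[
 \Delta_F(\sigma,\tau)\ge2\beta\bigl(n^{-1/2}+(k/n)^{2/3}\bigr).
\]
\end{lemma}

\begin{proof}
Let $D=\{i:\sigma_i\ne\tau_i\}$ and
$T=\sum_{i\in D}\sigma_i\xi_i=-\sum_{i\in D}\tau_i\xi_i$. Since $\sigma$ and
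$\tau$ agree in at least $n/2$ coordinates, some sign $s$ occurs at least $n/4$
times in both of them. For every $i\in D$, one of $\sigma_i$ and $\tau_i$
equals $s$. Lemma~\ref{lem:coordinate} therefore gives
\[
 \EE[T(f_\sigma-f_\tau)]=\sum_{i\in D}\bigl(u_i(\sigma)+u_i(\tau)\bigr)
 \ge\frac{\gamma k}{\sqrt n}.
\]
Now $|f_\sigma-f_\tau|$ is the indicator of an event of probability
$\Delta_F=\Delta_F(\sigma,\tau)$. Also $|T|\le k$, and expanding the fourth
power gives $\EE T^4\le k+3k(k-1)\le3k^2$. By H\"older's inequality,
\[
 \frac{\gamma k}{\sqrt n}\le k\,\Delta_F
 \qquad\text{and}\qquad
 \frac{\gamma k}{\sqrt n}\le(3k^2)^{1/4}\,\Delta_F^{3/4}.
\]
That is, $\Delta_F\ge\gamma n^{-1/2}$ and
$\Delta_F\ge(\gamma^4/3)^{1/3}(k/n)^{2/3}$. Averaging the two bounds gives the
claim with $\beta=\frac14\min\{\gamma,(\gamma^4/3)^{1/3}\}$.
\end{proof}

\subsection{From half-lines to \texorpdfstring{$K$}{K}}

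The next step follows the comparison argument of \cite[Lemma~3.2]{GL26}.

\begin{lemma}\label{lem:general}
Under \eqref{eq:moments} and \eqref{eq:boundary}, there are $\beta>0$,
$\delta_0\in(0,1/4]$ and $n_1\in\mathbb N$, determined by $\nu$ and $K$, such
that for $n\ge n_1$ and $1\le k\le\delta_0n$,
\[
 \Dmin(k)\ge\beta\bigl(n^{-1/2}+(k/n)^{2/3}\bigr).
\]
\end{lemma}

\begin{proof}
Replacing $K$ by its complement does not change $\Delta_K$. We may thus assume
that $K$ coincides on $(\kappa-\eta,\kappa+\eta)$ with a half-line $F$ equal to
$[\kappa,\infty)$ or $(\kappa,\infty)$. Take $\beta$ and $n_1$ from
Lemma~\ref{lem:halfline}.

If two real numbers differ by less than $\eta$ and exactly one of them is in
$F$, then both are in $(\kappa-\eta,\kappa+\eta)$, so exactly one of them is in
$K$. When $d_H(\sigma,\tau)=k$, the variable $\ip g{\sigma-\tau}$ has mean zero
and variance $4k$. By Chebyshev's inequality,
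\[
 \Delta_K(\sigma,\tau)
 \ge\Delta_F(\sigma,\tau)-\PP\bigl(|\ip g{\sigma-\tau}|\ge\eta\sqrt n\bigr)
 \ge\Delta_F(\sigma,\tau)-\frac{4k}{\eta^2n}.
\]
Choose $\delta_0\in(0,1/4]$ with $4\delta_0^{1/3}\le\beta\eta^2$. For
$k\le\delta_0n$, the subtracted term is at most $\beta(k/n)^{2/3}$, and
Lemma~\ref{lem:halfline} gives the result.
\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With the constants of Lemma~\ref{lem:general}, set $c=\alpha\beta/48$. Since
$x^{1/3}\log(e/x)\to0$ as $x\downarrow0$, there is $\delta\in(0,\delta_0]$ such
that $x\log(e/x)\le4cx^{2/3}$ on $(0,\delta]$. Let
$n\ge\max\{n_1,2/\alpha,1/\delta\}$, so that $m\ge\alpha n/2\ge1$ and
$\lfloor\delta n\rfloor\ge1$. For $1\le k\le\delta n$ and $x=k/n$, the bound
$\binom nk\le(en/k)^k$ and Lemma~\ref{lem:general} give
\[
 \log\binom nk-\frac{m\Dmin(k)}6
 \le nx\log\frac ex-4c\bigl(\sqrt n+nx^{2/3}\bigr)\le-4c\sqrt n.
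\]
By Proposition~\ref{prop:exchange},
\[
 \EE R_{\lfloor\delta n\rfloor}(G)\le6n\,e^{-4c\sqrt n}\le e^{-2c\sqrt n}
\]
once $n\ge n_0(\alpha,\nu,K)$. The bound on
$\PP(R_{\lfloor\delta n\rfloor}(G)>e^{-c\sqrt n})$ follows from Markov's
inequality.
\end{proof}

\end{document}
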